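# MINIMAX LIMITS FOR DETECTING A FEW INTERACTIONS WITH A MANY-LEVEL OR CONTINUOUS ENVIRONMENT IN HIGH-DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xia, Cai and Cai (2018) tested for interactions between $p$ covariates and a binary environment, sketched an extension to finitely many levels, and left the continuous case open. We determine how far such tests can be extended. There are $N$ observations in $K$ equal groups, at most $k$ main effects, and a bounded number of interacting covariates. The errors are sub-Gaussian. The covariates are sub-Gaussian and well conditioned, with an unknown distribution in each group. Suppose that $N/K\gtrsim\log p$, $k\log p\lesssim N\le p^{O(1)}$, and $k\le p^\gamma$ for some $\gamma<1/2$. We find the minimax separation rate up to constants. Apart from logarithms, the main effects cost nothing if and only if $k\lesssim\min(N^{1/2}K^{1/4},N^{2/3})$. The optimal test uses exhaustive search. A polynomial-time version tolerates $k\lesssim(N/\log p)^{1/2}$, and a bound for low-degree polynomials matches this up to logarithms. We also find the minimax rate for a uniform environment on $[0,1]^q$, when the coefficients have smoothness greater than $q/4$ and $p$ is polynomial in $N$.

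*Key words and phrases:* Gene-environment interaction, high-dimensional linear regression, minimax lower bound, multiple comparisons, sparsity, varying coefficients.

## 1. Introduction

The effect of a genetic marker on a trait can depend on the environment. Many environments of interest, such as study site, age or cumulative exposure, take a large number of values. A trait may also have far more main effects than interactions, and the correlations among markers may change with the environment. Errors in the estimated main effects then affect different environments differently, and so resemble interactions. We ask how many main effects a test can tolerate before its power suffers.

For an environment with $K$ levels, consider
$$
\mathbf Y_d=\mu_d\mathbf 1+\mathbf X_d\beta_d+\epsilon_d,\qquad d=1,\dots,K, \tag{1.1}
$$
with $n$ observations in each group, $N=nK$, and $k$-sparse vectors $\beta_d\in\mathbb R^p$. The strength of the interaction at covariate $i$ is $D_i$, where
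$$
D_i^2=\frac1K\sum_{d=1}^K(\beta_{i,d}-\bar\beta_i)^2,\qquad \bar\beta_i=\frac1K\sum_{d=1}^K\beta_{i,d}.
$$
The global null hypothesis is $H_0:\beta_1=\dots=\beta_K$. The individual hypotheses are $H_{0,i}:D_i=0$.

For $K=2$, Xia, Cai and Cai (2018) gave a rate-optimal test of $H_0$ and a procedure controlling the false discovery rate (FDR). They fit each group separately. With the usual Lasso error bounds, their condition (2.5) becomes $k=o(n^{1/3}/\log p)$. Their Section 7 outlines the same approach for finite $K$ and poses the continuous environment as a problem for future work. Separate fitting must break down as the groups become small, which suggests that a finer environment requires a sparser model.

When only a bounded number of covariates interact, the opposite is true. Under the conditions of Section 3, including $k\le p^\gamma$ with $\gamma<1/2$, we show that the smallest detectable value of $\max_iD_i^2$ has order
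$$
r^2=\frac{\log p+\sqrt{K\log p}}{N}+\frac{(k\log p)^2}{N^2}+\frac{\sqrt K\,(k\log p)^{3/2}}{N^2}. \tag{1.2}
$$
The first term is the rate without main effects, which we call the oracle rate. Ignoring logarithms, it is attainable exactly when
$$
k\lesssim\min(N^{1/2}K^{1/4},\,N^{2/3}).
$$
The tolerable number of main effects therefore grows with $K$ and stops at $N^{2/3}$. For example, take $p=N^2$ and $K=N^{0.9}$. The oracle rate is attainable with $N^{0.65}$ main effects, although each group has only $N^{0.1}$ observations. With $N^{0.7}$ main effects, no test attains it.

Other two-sample tests were studied by Charbonnier, Verzelen and Villers (2015), Zhu and Bradic (2016), and Gao and Wang (2022). For many groups, Zhao, Cheng and Liu (2016) tested heterogeneity in models with a shared nonparametric component. Ren et al. (2019) and Liu et al. (2021) tested whether a parameter vanishes in every group, under joint sparsity. In our notation, the chi-based test of Ren et al. assumes $k^2(K+\log p)^2=o(n)$.

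The closest lower bounds concern a single coefficient in a single population. Ren et al. (2015) and Cai and Guo (2017) showed that an unknown covariance contributes an error of order $k\log p/N$. This is the origin of the second term of (1.2), and for bounded $K$ the rate is what their work leads one to expect. Xie and Huang (2026) treated general linear functionals and gave low-degree evidence of computational barriers. To our knowledge, the third term of (1.2), the matching upper bound for growing $K$, and the rate for a continuous environment are new. There are two main steps.

- (a) For the lower bound, we take the hidden sparse direction of Ren et al. (2015) and Cai and Guo (2017), and let its correlation with the interacting covariate change sign at random across groups. The signs conceal a much stronger correlation.
- (b) For the upper bound, estimating these correlations would cost a factor $K$ where (1.2) has $\sqrt{Kk\log p}$. We estimate only a quadratic form that dominates them, and then fit the main effects accurately in the geometry of that form.

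Our results concern rates. The tests use upper bounds on the sparsity and on the model constants, and we do not derive limiting null distributions.

Section 2 constructs the statistics. Sections 3 and 4 treat global and multiple testing, Section 5 treats computation, and Section 6 treats a continuous environment. All proofs are in Section 7.

## 2. Methodology

### 2.1. Notation and definitions

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\|\cdot\|_F$ for the Frobenius norm. Put
$$
\ell=\log p,\qquad \kappa=k\ell,\qquad \varphi(t)=t+\sqrt{Kt},\qquad r_0^2=\varphi(\ell)/N,
$$
so that $r^2=r_0^2+\kappa\varphi(\kappa)/N^2$. The set of interacting covariates is $S_*=\{i:D_i>0\}$, and $s\ge1$ is a fixed bound on its size.

Let $\|\xi\|_{\psi_2}=\inf\{t>0:\mathsf E\exp(\xi^2/t^2)\le2\}$. A random vector $\xi$ is *$L$-regular* if $\mathsf E(u^\top\xi)^2\ge1/L$ and $\|u^\top\xi\|_{\psi_2}^2\le L$ for every unit vector $u$. We write $\xi\in\mathrm{SG}(\sigma^2)$ if $\mathsf E\exp(u^\top\xi)\le\exp(\sigma^2|u|^2/2)$ for all $u$. Positive constants $c$ and $C$ do not depend on $n,K,k,p$. We assume that $p$ is large, and take limits as $p\to\infty$.

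### 2.2. Test statistics

We first describe a statistic for a working model. Each group contains five independent folds of $n_0=\lfloor N/(10K)\rfloor$ i.i.d. observations from
$$
Y=x^\top\theta_d+z^\top b+a+\epsilon. \tag{2.1}
$$
Here $x\in\mathbb R^m$ has bounded dimension, $z$ has dimension at most $p$, and $b$ is $k$-sparse and common to all groups. The remainder $a$ is zero except in Section 6. Given an orthogonal projection $\Pi$ on $\mathbb R^{mK}$, we estimate $|\Pi\theta|^2/K$, where $\theta$ stacks the $\theta_d$.

Let $(\mathbf Y,\mathbf x,\mathbf z)$ be the data of one group in one fold, and let $P$ project onto the columns of $\mathbf x$. For folds $j=1,\dots,4$, form $y_j$ and $Z_j$ by stacking over groups
$$
\sqrt{n_0}\,(\mathbf x^\top\mathbf x)^{-1}\mathbf x^\top\mathbf Y
\quad\text{and}\quad
\sqrt{n_0}\,(\mathbf x^\top\mathbf x)^{-1}\mathbf x^\top\mathbf z,
$$
using a generalized inverse if needed. For fold 5, form $\tilde Y$ and $\tilde X$ by stacking $(I-P)\mathbf Y$ and $(I-P)\mathbf z$. Let $\eta=C_1\varphi(\kappa)$, where $C_1$ and $C_2$ below are large constants.

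1. Among matrices of the same size as $Z_3$, let $\hat B$ have the smallest Frobenius norm subject to
$$
\langle Z_3v,Z_4v\rangle\le2|\hat Bv|^2+\eta|v|^2\quad\text{for all $2k$-sparse }v. \tag{2.2}
$$
The feasible set is closed and contains $(Z_3+Z_4)/2$.

2. Let $\tilde b$ minimize $|\tilde Y-\tilde Xb'|$ over $k$-sparse $b'$. For each row $\hat B_l^\top$ of $\hat B$, let $w_l$ be the shortest vector with
$$
|\tilde X^\top w_l-\hat B_l|_\infty\le C_2|\hat B_l|\sqrt{\ell/N},
$$
or zero if there is none. Set $\hat u_l=\hat B_l^\top\tilde b+w_l^\top(\tilde Y-\tilde X\tilde b)$.

3. Let $\hat b$ minimize $|\hat Bb'-\hat u|^2+\eta|b'-\tilde b|^2$ over $k$-sparse $b'$.

4. Set $T=\langle\Pi(y_1-Z_1\hat b),\Pi(y_2-Z_2\hat b)\rangle/(n_0K)$.

Step 2 is the de-biasing method of Zhang and Zhang (2014) and Javanmard and Montanari (2014), in the form used for linear functionals by Cai and Guo (2017).

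In model (1.1), first replace disjoint pairs of observations within each group by their differences. This removes the intercepts and the covariate means. For $i\in S$, let $T_{S,i}$ be the statistic above with $x=X_S$ and $z=X_{S^c}$, where $\Pi$ extracts the $K$ coefficients of covariate $i$ and centers them. If $S\supseteq S_*$, then (2.1) holds with $a=0$ and $|\Pi\theta|^2/K=D_i^2$. Since $S_*$ is unknown, we use
$$
W_i=\min_{|S|\le s}\ \max_{|S'|\le s}\ T_{S\cup S'\cup\{i\},\,i},\qquad i=1,\dots,p. \tag{2.3}
$$

### 2.3. Discussion

The following explanation is made precise in Section 7. The matrices $Z_j$ are noisy copies of a matrix $B$. An error $\Delta$ in the main effects shifts the group estimates by $B\Delta$, so the task is to make $|B\Delta|$ small.

Whatever the value of $K$, we have $\|B\|_F^2\le CN$. If $B$ were known, all $mK$ coordinates of $Bb$ could therefore be de-biased at a total cost that does not grow with $K$. However, $Z_jv$ estimates $Bv$ with squared error of order $K$, even for one unit vector $v$.

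The number $|Bv|^2$ is easier to estimate. Up to a constant factor, it can be found with additive error of order $\varphi(\kappa)$, uniformly over sparse $v$. Step 1 uses only this information, and $\hat B$ need not be close to $B$. Step 3 returns a sparse estimator, so that a bound on $|\hat B\Delta|$ transfers to $|B\Delta|$.

## 3. Global Test

With $C_3$ as in Theorem 1, we reject $H_0$ when
$$
\Psi=I\Big(\max_{1\le i\le p}W_i>C_3r^2\Big)
$$
equals one.

### 3.1. Accuracy of the statistics

Fix $L\ge6$. The groups are independent, and the observations within each group are i.i.d.

(C1) In each group, $X-\mathsf EX$ is $L$-regular. Given $X$, the error has mean zero and $\|\epsilon\|_{\psi_2}^2\le L$.

(C2) Every $\beta_d$ is $k$-sparse, and $|S_*|\le s$.

(C3) $K\ge2$, $k\ge2$, $N\le p^L$, $N/K\ge C_0\ell$ and $\kappa\le N/C_0$, for a large constant $C_0$.

Let $\mathcal M$ be the class of models satisfying (C1) and (C2). It places no sparsity condition on the covariance or precision matrices.

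**Theorem 1.** *There are constants $C_0,\dots,C_3$, depending only on $L$ and $s$, such that under (C1)–(C3), with probability at least $1-p^{-1}$,*
$$
|W_i-D_i^2|\le\tfrac12D_i^2+C_3r^2\quad\text{for all }i. \tag{3.1}
$$

### 3.2. Power and optimality

Define $\mathcal U(\rho)=\{\mathsf P\in\mathcal M:\max_iD_i\ge\rho\}$.

**Theorem 2.** *Under (C1)–(C3), the test $\Psi$ has level at most $p^{-1}$ and power at least $1-p^{-1}$ on $\mathcal U(\sqrt{5C_3}\,r)$.*

Let $\mathsf P_0$ be the null model in which all responses and covariates are independent standard normal variables. The next result shows that $r$ cannot be improved, even by a test whose level is controlled only at $\mathsf P_0$.

**Theorem 3.** *Suppose that (C3) holds and $k\le p^\gamma$ for a fixed $\gamma<1/2$. There is $c_0>0$, depending only on $\gamma$, such that every test $\Phi$ satisfies*
$$
\inf_{\mathsf P\in\mathcal U(c_0r)}\mathsf P(\Phi=1)\le\mathsf P_0(\Phi=1)+o(1).
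$$
*The infimum may be restricted to Gaussian models with one interacting covariate and with at most $k$ nonzero entries in each row of each covariate precision matrix.*

Comparing the terms of (1.2) gives the sparsity threshold.

**Corollary 1.** *Under the conditions of Theorem 3, the minimax separation rate over $\mathcal M$ is $r$. It has the oracle order $r_0$ if and only if*
$$
k\log p\lesssim\min\Big[N^{1/2}\{(K+\log p)\log p\}^{1/4},\ N^{2/3}(\log p)^{1/3}\Big].
$$

For two samples, this condition is $k\lesssim(n/\log p)^{1/2}$.

**Remark 1.** The last two terms of (1.2) are caused by dependence between the covariates and the environment. If $X-\mathsf EX$ has the same distribution in every group, (3.1) holds with $r_0$ in place of $r$; see Section 7.2. Yet the covariance matrices used for Theorem 3 are within $\{\varphi(\kappa)/N\}^{1/2}$ of the identity in operator norm.

**Remark 2.** Some restriction on $|S_*|$ is necessary. If all $k$ coefficients may vary, $\kappa\le n$ and $k\le p^\gamma$, then the squared separation is at least $cK\kappa^2/N^2$; see Section 7.3. For $K\ge\ell$, the oracle rate then requires $\kappa\lesssim N^{1/2}(\ell/K)^{1/4}$, a bound that decreases with $K$.

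## 4. Multiple Testing

To locate the interactions, reject $H_{0,i}$ when $W_i>C_3r^2$. This requires the same order of signal strength as global detection.

**Theorem 4.** *Suppose that (C1)–(C3) hold.*

*(i) With probability at least $1-p^{-1}$, this procedure rejects no true hypothesis and rejects every $H_{0,i}$ with $D_i^2\ge5C_3r^2$. In particular, its FDR is at most $p^{-1}$.*

*(ii) Suppose also that $k\le p^\gamma$ with $\gamma<1/2$. For any procedure with FDR at most $\alpha$ on $\mathcal M$, there is a model in $\mathcal U(c_0r)$ under which it rejects nothing with probability at least $1-\alpha-o(1)$.*

## 5. Computation

Steps 1–3 search over sparse supports. A polynomial-time version is obtained by the following changes, with $\tau=C_1\varphi(\ell)$.

- Form $\hat B$ from $Z_3$ by setting to zero each column $i$ with $\langle Z_3e_i,Z_4e_i\rangle\le\tau$. If $k\varphi(\ell)>N$, take $\hat B=0$.
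- For $\tilde b$, keep the $k$ largest entries in absolute value of the Dantzig selector (Candès and Tao (2007)). This selector minimizes $|b'|_1$ subject to $|\tilde X^\top(\tilde Y-\tilde Xb')|_\infty\le C_2\sqrt{N\ell}$.
- Omit Step 3. In Step 4, replace $y_j-Z_j\hat b$ by $y_j-Z_j\tilde b-(\hat u-\hat B\tilde b)$.

For fixed $s$, (2.3) then requires polynomially many linear and convex quadratic programs.

**Theorem 5.** *Suppose that (C1)–(C3) hold.*

*(i) For the modified statistics, Theorems 1, 2 and 4(i) hold with $r^2$ replaced by*
$$
r_{\rm c}^2=r_0^2+\frac\kappa N\min\Big\{1,\frac{k\varphi(\ell)}N\Big\}.
$$

*(ii) Let $k\le p^\gamma$ with $\gamma<1/2$, and let $Q\ge1$. There is a mixture $\mathsf P_\pi$ of models in $\mathcal U(\rho_Q)$, where*
$$
\rho_Q^2=c\,\frac k{QN}\min\Big\{1,\frac{k\sqrt K}{QN}\Big\},
$$
*such that every polynomial $f$ of degree at most $Q$ in the data satisfies*
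$$
(\mathsf E_\pi f-\mathsf E_0f)^2\le C\,\frac{k^2}{p}\operatorname{Var}_0(f).
$$

By (i), the oracle rate is attainable in polynomial time for $k\lesssim(N/\log p)^{1/2}$. When $Q$ is a power of $\log p$, $\rho_Q^2$ matches the second term of $r_{\rm c}^2$ up to logarithms. Bounds of this type are commonly read as evidence of computational hardness (Kunisky, Wein and Bandeira (2019)). Part (ii) is not a lower bound for all polynomial-time tests.

## 6. Extension to a Continuous Environmental Variable

Suppose that we observe $N$ i.i.d. copies of $(Y,X,V)$, where $V$ is uniform on $[0,1]^q$ and
$$
Y=\mu(V)+X^\top\beta(V)+\epsilon.
$$
Now put $D_i^2=\operatorname{Var}\{\beta_i(V)\}$. The null hypothesis is that $\beta(\cdot)$ is constant. For fixed $q$ and $\nu$, we assume the following.

(C4) Given $V$, the vector $(1,X^\top)^\top$ is $L$-regular. Given $(V,X)$, the error has mean zero and $\|\epsilon\|_{\psi_2}^2\le L$. At most $k$ of the functions $\beta_i$ are nonzero, and at most $s$ are nonconstant. The nonconstant ones and $\mu$ have Hölder norm of order $\nu$ at most $L$.

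No smoothness in $V$ is imposed on the conditional distribution of $X$. Define
$$
r_\nu^2=\Big(\frac{\sqrt{\log p}}N\Big)^{\frac{4\nu}{4\nu+q}}+\Big\{\frac{(k\log p)^{3/2}}{N^2}\Big\}^{\frac{4\nu}{4\nu+q}}+\Big(\frac{k\log p}N\Big)^2.
$$

**Theorem 6.** *Consider the models satisfying (C4). Suppose that $\nu>q/4$, $N^{1/L}\le p\le N^L$, $k\ge2$ and $\kappa\le N/C_0$ for a large constant $C_0$.*

*(i) There is a test whose level tends to zero and whose power tends to one, uniformly over $\max_iD_i\ge Cr_\nu$.*

*(ii) If $k\le p^\gamma$ with $\gamma<1/2$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over $\max_iD_i\ge cr_\nu$.*

The first term is the rate for detecting a smooth signal in one of $p$ channels; compare Ingster and Lepski (2003). The second term dominates when
$$
N^{2/3}\ell^{1/3}\ll\kappa\ll N^{q/(q+\nu)}.
$$
This range is nonempty exactly when $\nu<q/2$, as for Lipschitz functions of three exposures. The rate thus has three regimes for $q/4<\nu<q/2$ and two for $\nu\ge q/2$.

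## 7. Proofs

### 7.1. Technical lemmas

We use two standard facts (Vershynin (2018, Chapters 2 and 4)). The first is Bernstein's inequality. A sum of $M$ independent variables with bounded sub-exponential norms is within $C(\sqrt{Mt}+t)$ of its mean with probability at least $1-2e^{-t}$. The second concerns nets. The unit sphere of a $j$-dimensional Hilbert space has a $1/4$-net with at most $9^j$ points, and the supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net.

For the working model we assume, for a constant $L'$:

(W) $m\le L'$ and $(x,z)$ is $L'$-regular. Given $(x,z,a)$, the error has mean zero and $\|\epsilon\|_{\psi_2}^2\le L'$.

**Lemma 1.** *Assume (W). Fix a group, a fold and a unit vector $v$. Put*
$$
\lambda_v=(\mathsf Exx^\top)^{-1}\mathsf E(xz^\top v),\quad f=\mathbf zv-\mathbf x\lambda_v,\quad \mathcal G=\{\mathbf x^\top\mathbf x\succeq n_0I/(2L')\}.
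$$
*Then $|\lambda_v|\le C$, $\mathsf P(\mathcal G^c)\le Ce^{-cn_0}$, and $\big\||Pf|\big\|_{\psi_2}\le C$.*

*Proof.* Regularity gives the first bound. Bernstein's inequality for the $m^2$ entries of $\mathbf x^\top\mathbf x$ gives the second. The entries of $f$ are i.i.d. with bounded $\psi_2$ norm, and $\mathsf E\,\mathbf x^\top f=0$.

For a large constant $C'$ and $t\ge C'n_0$,
$$
\mathsf P(|Pf|^2>t)\le\mathsf P(|f|^2>t)\le2^{n_0}e^{-t/C}\le e^{-ct}.
$$
For $t\le C'n_0$, Bernstein's inequality gives
$$
\mathsf P(|Pf|^2>t)\le\mathsf P(\mathcal G^c)+\mathsf P\{|\mathbf x^\top f|^2>n_0t/(2L')\}\le Ce^{-ct}.\qquad\square
$$

**Lemma 2.** *Let $\xi,\xi'\in\mathrm{SG}(\sigma^2)$ be independent vectors in $\mathbb R^{mK}$, and let $u$ be fixed. With probability at least $1-4e^{-t}$,*
$$
\big|\langle u+\xi,u+\xi'\rangle-|u|^2\big|\le|u|^2/16+C\sigma^2\varphi(t).
$$

*Proof.* With probability at least $1-2e^{-t}$,
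$$
|\langle u,\xi+\xi'\rangle|\le2\sigma|u|\sqrt t\le|u|^2/16+16\sigma^2t.
$$
For an independent standard normal vector $G$ and $|w|\sigma^2\le1/2$,
$$
\mathsf Ee^{w\langle\xi,\xi'\rangle}\le\mathsf Ee^{w^2\sigma^2|\xi|^2/2}=\mathsf Ee^{w\sigma\langle G,\xi\rangle}\le\mathsf Ee^{w^2\sigma^4|G|^2/2}\le e^{mKw^2\sigma^4}.
$$
Chernoff's bound gives $|\langle\xi,\xi'\rangle|\le C\sigma^2\varphi(t)$ with probability at least $1-2e^{-t}$. $\square$

**Lemma 3.** *Let $(G_1,G_2)$ be jointly normal with standard normal marginals and cross-covariance $uv^\top$, where $0<|u|<1$ and $|v|=1$. Let $\Lambda_{u,v}$ be its density relative to the law with independent marginals. Under the latter law,*
$$
\mathsf E\,\Lambda_{u,v}\Lambda_{u',v'}=(1-\langle u,u'\rangle\langle v,v'\rangle)^{-1}.
$$

*Proof.* With orthonormal Hermite polynomials $H_j$, Mehler's formula is
$$
\Lambda_{u,v}=\sum_{j\ge0}|u|^jH_j(u^\top G_1/|u|)\,H_j(v^\top G_2). \tag{7.1}
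$$
For unit vectors, $\mathsf EH_j(v^\top G)H_{j'}(v'^\top G)=I(j=j')\langle v,v'\rangle^j$. Summing the resulting geometric series proves the claim. $\square$

### 7.2. Proofs of Theorems 1, 2 and 4(i)

**Proposition 1.** *Assume (2.1), (W) and (C3), and let $A^2$ be the sum of $a^2$ over all observations. Fix $M>0$. If $C_0,C_1,C_2$ are large enough, then with probability at least $1-p^{-M}$,*
$$
\Big|T-\frac{|\Pi\theta|^2}K\Big|\le\frac{|\Pi\theta|^2}{2K}+C\Big(r^2+\frac{A^2}N\Big).
$$

*Proof.* Below, "with high probability" means outside an event of probability $O(p^{-M-1})$. We use $n_0K\asymp N$, $\log K\le L\ell$ and $\eta\le CN$.

*Part 1: the matrix $B$.* By Lemma 1 and (C3), with high probability $\mathcal G$ holds in all groups and folds. Let $Z_j^\circ$ be $Z_j$ with each block multiplied by its indicator $I_{\mathcal G}$. Put $B=\mathsf EZ_j^\circ$ and $\Xi_j=Z_j^\circ-B$. All probability bounds below are applied to these truncated matrices, which equal the $Z_j$ with high probability.

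For a unit vector $v$, a block of $Z_j^\circ v$ equals
$$
\sqrt{n_0}\,\lambda_v-\sqrt{n_0}\,\lambda_vI_{\mathcal G^c}+\sqrt{n_0}(\mathbf x^\top\mathbf x)^{-1}\mathbf x^\top f\,I_{\mathcal G}.
$$
The last term has length at most $\sqrt{2L'}\,|Pf|$. By Lemma 1, the lengths of the last two terms have bounded $\psi_2$ norms. Hence each block of $B$ has operator norm at most $C\sqrt{n_0}$. The blocks have $m$ rows and come from independent groups, so
$$
\|B\|_F^2\le CN,\qquad \Xi_jv\in\mathrm{SG}(C|v|^2)\quad\text{for every }v. \tag{7.2}
$$

Equip each coordinate subspace of dimension at most $2k$ with the Hilbert norm $(|Bv|^2+\eta|v|^2)^{1/2}$, and take a $1/4$-net of its unit sphere. Together these nets have at most $e^{C\kappa}$ points. Apply Lemma 2 at each point, with $t$ a large multiple of $\kappa$. For large $C_1$, every deviation is at most $1/4$. Thus, with high probability,
$$
\big|\langle Z_3v,Z_4v\rangle-|Bv|^2\big|\le\tfrac12(|Bv|^2+\eta|v|^2)\quad\text{for all $2k$-sparse }v.
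$$
It follows that $B$ is feasible in (2.2). Therefore
$$
\|\hat B\|_F^2\le CN,\qquad |Bv|^2\le4|\hat Bv|^2+3\eta|v|^2\quad\text{for all $2k$-sparse }v. \tag{7.3}
$$

*Part 2: the pooled design.* Let $\Gamma=\mathsf E\tilde X^\top\tilde X$. For a unit vector $v$, in the notation of Lemma 1,
$$
|\tilde Xv|^2=\sum_{d=1}^K(|f_d|^2-|P_df_d|^2).
$$
Each entry of $f_d$ has second moment in $[1/L',L']$, and $\mathsf E|P_df_d|^2\le C$. Since $n_0$ is large, $cNI\preceq\Gamma\preceq CNI$. Apply Bernstein's inequality to the two sums and polarize. For fixed unit vectors $u,v$, with probability at least $1-Ce^{-t}$,
$$
|u^\top(\tilde X^\top\tilde X-\Gamma)v|\le C(\sqrt{Nt}+t). \tag{7.4}
$$
Fix a constant $C'\ge2$. For $C_0$ large enough, a net argument gives, with high probability,
$$
cN|v|^2\le|\tilde Xv|^2\le CN|v|^2\quad\text{for all $C'k$-sparse }v, \tag{7.5}
$$
where $c$ and $C$ do not depend on $C'$.

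The projections remove $\theta$, so $\tilde Y=\tilde Xb+\tilde a+\tilde\epsilon$. Here $|\tilde a|\le A$, and $\tilde\epsilon\in\mathrm{SG}(C)$ conditionally on the design. Hence $|\tilde X^\top\tilde\epsilon|_\infty\le C\sqrt{N\ell}$ with high probability. For $\delta=\tilde b-b$, the definition of $\tilde b$ gives
$$
|\tilde X\delta|^2\le2\langle\tilde X\delta,\tilde a+\tilde\epsilon\rangle\le C\sqrt N\,(A+\sqrt\kappa)\,|\delta|.
$$
By (7.5),
$$
|\delta|^2\le C(\kappa+A^2)/N. \tag{7.6}
$$

*Part 3: the main effects.* Condition on folds 3 and 4. Apply (7.4) with $t$ a large multiple of $\ell$, and take a union bound over the rows of $\hat B$ and the coordinates. With high probability, every vector $\tilde X\Gamma^{-1}\hat B_l$ is feasible in Step 2 and has length at most $C|\hat B_l|/\sqrt N$. The same length bound then holds for $w_l$. Now
$$
\hat u_l-\hat B_l^\top b=(\hat B_l-\tilde X^\top w_l)^\top\delta+w_l^\top\tilde a+w_l^\top\tilde\epsilon.
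$$
The $w_l$ do not depend on the errors of fold 5. Thus $|w_l^\top\tilde\epsilon|\le C|w_l|\sqrt\ell$ for all $l$, with high probability. Use $|\delta|_1\le\sqrt{2k}|\delta|$ and (7.6), and sum the squares over $l$, to get
$$
|\hat u-\hat Bb|^2\le C\,\frac{\|\hat B\|_F^2}N\Big(\ell+\frac{\kappa^2}N+A^2\Big). \tag{7.7}
$$

Put $\Delta=b-\hat b$, which is $2k$-sparse. Since $b$ is a candidate in Step 3, the triangle inequality gives
$$
|\hat B\Delta|^2+\eta|\Delta|^2\le4\big(|\hat u-\hat Bb|^2+\eta|\delta|^2\big).
$$
Together with (7.3), (7.6) and (7.7), this yields
$$
|B\Delta|^2+\eta|\Delta|^2\le C(Nr^2+A^2). \tag{7.8}
$$

*Part 4: the statistic.* Condition on folds 3–5, and put $u=\Pi(\sqrt{n_0}\,\theta+B\Delta)$. When all the events $\mathcal G$ hold,
$$
\Pi(y_j-Z_j\hat b)=u+\xi_j+\Pi a_j^\circ,\qquad \xi_j=\Pi(\Xi_j\Delta+\epsilon_j^\circ),\qquad j=1,2.
$$
Here $a_j^\circ$ and $\epsilon_j^\circ$ result from applying $\sqrt{n_0}(\mathbf x^\top\mathbf x)^{-1}\mathbf x^\top I_{\mathcal G}$ to the remainders and the errors of each group. This matrix has operator norm at most $\sqrt{2L'}$. Hence $|a_j^\circ|\le CA$, and $\xi_j\in\mathrm{SG}(\sigma^2)$ with $\sigma^2=C(1+|\Delta|^2)$.

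The two folds are independent. With high probability, therefore, both $|\langle a_1^\circ,\xi_2\rangle|$ and $|\langle a_2^\circ,\xi_1\rangle|$ are at most $CA\sigma\sqrt\ell$. The other terms involving $a_j^\circ$ total at most $|u|^2/16+CA^2$ in absolute value. Lemma 2 now gives
$$
\big|n_0KT-|u|^2\big|\le|u|^2/8+C\{(1+|\Delta|^2)\varphi(\ell)+A^2\}. \tag{7.9}
$$
Also,
$$
\big||u|^2-n_0|\Pi\theta|^2\big|\le n_0|\Pi\theta|^2/8+9|\Pi B\Delta|^2. \tag{7.10}
$$
Since $\varphi(\ell)\le\eta$, the proposition follows from (7.8)–(7.10). $\square$

After differencing, (C1) implies (W). Apply Proposition 1 with $A=0$ and $M=2s+4$ to all $T_{S,i}$ with $S\supseteq S_*$ and $|S|\le2s+1$. Taking $S=S_*$ in the minimum in (2.3) gives the upper bound on $W_i$ in (3.1). Taking $S'=S_*$ in each maximum gives the lower bound. This proves Theorem 1.

On the event (3.1), $D_i=0$ implies $W_i\le C_3r^2$, and $D_i^2\ge5C_3r^2$ implies $W_i>C_3r^2$. Theorems 2 and 4(i) follow.

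In the setting of Remark 1, all blocks of $B$ are equal, so $\Pi B=0$. Moreover, $|\Delta|\le C$ by (7.8), because $Nr^2\le2\varphi(\kappa)$. The remark follows from (7.9) and (7.10).

### 7.3. Proofs of Theorems 3 and 4(ii)

We bound the second moment of a mixture likelihood ratio, as in Baraud (2002).

*The alternatives.* Let $\zeta_d$ be independent random signs for odd $d$, and put $\zeta_d=-\zeta_{d-1}$ for even $d$. Their empirical variance is at least $1/2$. Independently, let $v$ equal $k_0^{-1/2}$ on a uniformly chosen $k_0$-subset of $\{2,\dots,p\}$, and zero elsewhere.

In group $d$, give $G_1=(Y,X_1)$ and $G_2=(X_2,\dots,X_p)$ the law of Lemma 3 with cross-covariance $u_dv^\top$. For $g,h\le1/2$, we use two constructions.

(I) Take $k_0=1$, $h=0$ and $u_d=(g\zeta_d,0)$. Then $X\sim N(0,I)$ and $\beta_d=(0,g\zeta_dv)$. Hence $\max_iD_i^2\ge g^2/2$.

(II) Take $k_0=k-1$ and $u_d=(h(1-g^2),g\zeta_d)$. The variable $Y-h(v^\top G_2-g\zeta_dX_1)$ is uncorrelated with $X_1$ and with $G_2$. Hence
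$$
\beta_d=h(-g\zeta_d,\,v),\qquad S_*=\{1\},\qquad D_1^2\ge h^2g^2/2.
$$

In both cases the covariance matrix of $X$ has eigenvalues in $[1-g,1+g]$ and differs from the identity on at most $k$ coordinates. The error variance lies in $[3/4,1]$. The models therefore belong to $\mathcal M$ and have the additional properties stated in Theorem 3.

*The second moment.* Primes denote an independent draw. Define
$$
F(w)=\mathsf E\prod_{d=1}^K(1-w\langle u_d,u_d'\rangle)^{-n}.
$$
We claim that, for $w\ge0$ with $w\max(h^2,g^2)\le1/4$,
$$
F(w)\le\exp\Big[2wNh^2+5\min\Big\{wNg^2,\frac{(wNg^2)^2}K\Big\}\Big]. \tag{7.11}
$$
Put $x_d=w\langle u_d,u_d'\rangle$. Then
$$
|x_d|\le w(h^2+g^2)\le1/2,\qquad x_d\le wh^2+wg^2\zeta_d\zeta_d'.
$$
Since $(1-x)^{-1}\le1+x+2x^2\le e^{x+2x^2}$ for $|x|\le1/2$, the product is at most
$$
\exp\big(2wNh^2+wNg^2\omega+4Nw^2g^4\big),\qquad \omega=K^{-1}\sum_d\zeta_d\zeta_d'.
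$$
The first bound in (7.11) follows from $\omega\le1$ and $4wg^2\le1$. The second follows from $\mathsf Ee^{t\omega}\le e^{t^2/K}$ and $K\le N$.

Let $\Lambda$ be the likelihood ratio of the mixture to $\mathsf P_0$. Let $J$ be the size of the intersection of the supports of $v$ and $v'$. By Lemma 3, $\mathsf E_0\Lambda^2=\mathsf EF(J/k_0)$.

Put $t=k_0\ell$ and $c_1=(1-2\gamma)/24$, and suppose that
$$
Nh^2\le c_1t,\qquad Ng^2\le c_1\varphi(t). \tag{7.12}
$$
These bounds imply $g,h\le1/2$. By considering $t\ge K$ and $t<K$ separately, we find that $\min\{Ng^2,(Ng^2)^2/K\}\le2c_1t$. As $J/k_0\le1$, (7.11) gives $F(J/k_0)\le p^{12c_1J}$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding (1963, Theorem 4)). Therefore
$$
\mathsf E_0\Lambda^2\le\Big(1+\frac{k_0\,p^{12c_1}}{p-1}\Big)^{k_0}\le\exp\big(2p^{\gamma-1/2}\big)\to1. \tag{7.13}
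$$
The average power of any test under the mixture is thus at most $\mathsf P_0(\Phi=1)+o(1)$.

Take $g$, and in (II) also $h$, as large as (7.12) permits. Construction (I) has $\max_iD_i^2\ge c\varphi(\ell)/N$. Construction (II) has $t\ge\kappa/2$, so $D_1^2\ge c\kappa\varphi(\kappa)/N^2$. Choosing the one with the larger separation proves Theorem 3.

Under $\mathsf P_0$, the FDR equals the probability of making any rejection. Applying Theorem 3 to the indicator of that event proves Theorem 4(ii).

For Remark 2, use (II) in the first group only, with $nh^2=ng^2=c_1t$, and leave the other groups standard normal. The calculation above, with one group of size $n$, again gives (7.13). Now $D_1^2=h^2g^2(K-1)/K^2\ge cK\kappa^2/N^2$.

### 7.4. Proof of Theorem 5

(i) We modify the proof of Proposition 1, with $A=0$.

With high probability $b$ is feasible for the Dantzig selector. Its error $\delta'$ then satisfies $|\delta'|_1\le2\sqrt k|\delta'|$ and $|\tilde X\delta'|^2\le C\sqrt{N\kappa}\,|\delta'|$. Following Candès and Tao (2007), order the entries of $\delta'$ by magnitude and divide them into blocks of size $C'k$. The lengths of all blocks after the first sum to at most $|\delta'|_1/\sqrt{C'k}\le2|\delta'|/\sqrt{C'}$. For a large integer $C'$, (7.5) gives $|\tilde X\delta'|\ge c\sqrt N|\delta'|$. Keeping the $k$ largest entries at most doubles the error. Hence (7.6) and (7.7) remain valid.

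In Part 4, the noise now involves $\Delta=-\delta$, which is bounded. The bias $B\Delta$ is replaced by
$$
(\hat B-B)\delta-(\hat u-\hat Bb).
$$
It suffices to bound its squared length by $CNr_{\rm c}^2$. If $k\varphi(\ell)>N$, then $\hat B=0$ and $\hat u=0$, and $|B\delta|^2\le C\kappa$ as required.

Otherwise, apply Lemma 2 to each column. With high probability, for all $i$,
$$
\big|\langle Z_3e_i,Z_4e_i\rangle-|Be_i|^2\big|\le\tfrac12(|Be_i|^2+\tau).
$$
Discarded columns therefore have $|Be_i|^2\le3\tau$. Retained columns have $|Be_i|^2>\tau/3$, so there are at most $CN/\tau$ of them.

By (7.2) and nets in both arguments, with high probability $\max_i|\Xi_3e_i|^2\le C(K+\ell)$ and $|\Xi_3v|^2\le C(K+\kappa)|v|^2$ for all $2k$-sparse $v$. Consequently,
$$
\|\hat B\|_F^2\le CN\Big(1+\frac{K+\ell}\tau\Big)\le\frac{CN\varphi(\ell)}\ell,\qquad
|(\hat B-B)\delta|^2\le C(k\tau+K+\kappa)\frac\kappa N.
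$$
In this case $Nr_{\rm c}^2=\varphi(\ell)(1+k^2\ell/N)$, which is at least $2\kappa\sqrt{K/N}\ge K\kappa/N$. Also $\kappa\le k\tau$. The two bounds above and (7.7) give the result.

(ii) Use construction (II) with
$$
Nh^2=k_0/Q,\qquad Ng^2=\min(N/4,\ k_0\sqrt K/Q).
$$
Then $D_1\ge\rho_Q$. Write $F(w)=\sum_jF_jw^j$. Multiply the expansions (7.1) over all observations and average over the prior. The terms whose indices sum to $j$ form the Hermite component of $\Lambda$ of degree $2j$. Its squared norm is $F_j\,\mathsf E(J/k_0)^j$, so $F_j\ge0$. Taking $w=Q/k_0$ in (7.11) gives $F_j\le e^7(k_0/Q)^j$.

Let $\lambda=k_0^2/(p-1)\le1$. The $i$th factorial moment of $J$ is at most $\lambda^i$. A set of size $j$ has at most $j^j$ partitions, so $\mathsf EJ^j\le\lambda j^j$ for $j\ge1$. The projection of $\Lambda-1$ onto polynomials of degree at most $Q$ thus has squared norm at most
$$
e^7\lambda\sum_{1\le j\le Q/2}(j/Q)^j\le e^7\lambda.
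$$
The Cauchy–Schwarz inequality completes the proof.

### 7.5. Proof of Theorem 6

Put $\chi=\sqrt\ell/N+\kappa^{3/2}/N^2$, which tends to zero. Divide $[0,1]^q$ into $K=\lceil\chi^{-2/(4\nu+q)}\rceil^q$ equal cubes. Then
$$
K^{-2\nu/q}\asymp\chi\sqrt K\asymp\chi^{4\nu/(4\nu+q)}. \tag{7.14}
$$
Since $\chi\ge1/N$ and $\nu>q/4$, the ratio $N/K$ grows at least as a power of $N$. Thus (C3) holds. As $\ell\asymp\log N$, we also have $r^2+K^{-2\nu/q}\le Cr_\nu^2$.

(i) With probability at least $1-Ke^{-N/(8K)}$, every cube contains at least $5n_0$ observations. Condition on the cube labels and keep the first $5n_0$ observations in each cube.

Let $\phi_d$ be a basis of the polynomials of degree less than $\nu$, orthonormal for the uniform distribution on cube $d$. It is uniformly bounded on that cube. Take
$$
x=(1,X_S^\top)^\top\otimes\phi_d(V),\qquad z=X_{S^c}.
$$
A linear form in $(x,z)$ with unit coefficient vector can be written as $(1,X^\top)u(V)$, where $\mathsf E|u(V)|^2=1$ and $\sup|u|\le C$. By (C4), $(x,z)$ is $L'$-regular for a constant $L'$.

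For $S\supseteq S_*$, let $\theta_d$ contain the coefficients of the $L^2$ projections of $\mu$ and $\beta_S$ on this basis. By Taylor's theorem and the boundedness of the basis, the projection errors are uniformly at most $CK^{-\nu/q}$. Thus (2.1) and (W) hold with $\|a\|_{\psi_2}\le CK^{-\nu/q}$. Bernstein's inequality gives $A^2\le CNK^{-2\nu/q}$ with probability at least $1-2e^{-cN}$.

Let $\Pi$ extract the coefficients belonging to $\beta_i$ and remove their component along the constant function. By Pythagoras' theorem,
$$
|\Pi\theta|^2/K=D_i^2+O(K^{-2\nu/q}).
$$
Proposition 1 and (2.3) now give (3.1) with $r_\nu$ in place of $r$, with probability tending to one uniformly. Part (i) follows as Theorem 2 did.

(ii) Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^q$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_d$ be its copy rescaled to cube $d$, and put $g(V)=g\sum_d\zeta_d\psi_d(V)$. Given $V$, use the constructions of Section 7.3 with
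$$
\text{(I)}\quad u(V)=(g(V),0),\qquad\text{(II)}\quad u(V)=\big(h\{1-g(V)^2\},\,g(V)\big).
$$
The regression vectors are $(0,g(V)v)$ and $h(-g(V),v)$, respectively. Exactly one coefficient varies, and its amplitude is $g$ in (I) and $hg$ in (II). Its standard deviation is a constant multiple of the amplitude. Condition (C4) holds if the amplitude is at most $cK^{-\nu/q}$.

The observations are now i.i.d., so the product defining $F(w)$ becomes $\{\int(1-x)^{-1}\}^N$, with $x(V)=w\langle u(V),u'(V)\rangle$. This is at most $\exp\{N\int(x+2x^2)\}$. The proof of (7.11) applies with $\omega\int\psi^2$ in place of $\omega$. Hence (7.12) again implies (7.13).

First use the $K$ of (7.14) and a small constant $c$. In (I), take $Ng^2=c\sqrt{K\ell}$. In (II), take $Nh^2=c\kappa$ and $Ng^2=c\sqrt{K\kappa}$. Both choices satisfy (7.12), and by (7.14) both satisfy the amplitude constraint. The larger squared separation has order $\chi\sqrt K$, which accounts for the first two terms of $r_\nu^2$.

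Finally, use (II) with $K=2^q$ and $Nh^2=Ng^2=c\kappa$. This gives squared separation of order $(\kappa/N)^2$, the third term. Choosing the largest of the three separations proves (ii).
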